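\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem*{remark}{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\Haj}{\mathrm{HAJ}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
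\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\limd}{\Rightarrow}

\title{Binary outcomes and the limits of convergent network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Wager showed that standard estimators of the average direct effect are asymptotically normal on deterministic exposure graphs that converge in cut norm. They assume that each unit responds smoothly to its fraction of treated neighbors, which excludes spillovers on binary outcomes. We study how far this assumption can be relaxed. We work with Bernoulli assignment, a continuous limiting kernel, degrees of a common order $d$ that grows polynomially in $n$, and bounded outcomes that are Lipschitz only on average across units. For binary outcomes, no rate of cut-norm convergence is sufficient. At the fastest rate that any graph can attain, the minimax mean squared error has order $\min\{\sqrt d/n,1/d\}$, so no estimator is uniformly $\sqrt n$-consistent when $d=o(n)$. The central limit theorem is restored if the average response is asymptotically differentiable and the adjacency matrix is within $o(d^{3/4})$ of its kernel approximation in operator norm. This rate cannot be weakened to $O(d^{3/4})$. These results are the endpoint of a sharp trade-off between the steepness of individual responses and the rate of graph convergence.
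\end{abstract}

\section{Introduction}\label{sec:intro}

In a network experiment, outcomes respond to the treatments of neighboring units. When neighborhoods are large, many pairs of outcomes depend on common treatments, and a normal approximation cannot rest on local dependence alone. \citet{LW} obtained one by drawing the exposure graph from a graphon. \citet{PW} then showed that the random draw is unnecessary. It suffices that a deterministic sequence of graphs converges in cut norm, jointly with the potential outcomes. They conclude that the main contribution of the random-graph model is a stable large-scale geometry.

Both papers require each unit's outcome to have three bounded derivatives in its fraction of treated neighbors. A $\{0,1\}$-valued function with this property is constant. The theory therefore allows no spillovers on outcomes such as adoption, turnout or infection. It is natural to hope that smoothness is only needed on average. For example, if each unit adopts once its exposure passes a personal threshold, and the thresholds are evenly spread, then the adoption rate is essentially linear in the exposure.

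In this paper, we show that cut-norm convergence does not support this extension, and we identify a condition that does. Our setting is anonymous interference under Bernoulli assignment. All degrees are of order $d\geq n^\alpha$ for some $\alpha>0$. The limiting kernel is continuous with positive degree function, and it stays below one if the graphs are dense. Outcomes are bounded and Lipschitz on average across units, and the average response has a limiting derivative. For binary outcomes we prove three things.

First, graphs may converge in cut norm at the fastest possible rate, $d^{-1/2}$, while every estimator of the average direct effect has worst-case mean squared error of order at least $\min\{\sqrt d/n,1/d\}$. This happens for every kernel in our class, even when the graph is known. The Horvitz--Thompson estimator attains the bound. At $d=n^{2/3}$, the best possible error is thus of order $n^{-1/3}$. Second, the central limit theorem does hold when the adjacency matrix is within $o(d^{3/4})$ of its kernel approximation in operator norm, and it can fail at $O(d^{3/4})$. Third, graphs sampled from the kernel satisfy this spectral condition almost surely. For binary outcomes, the random-graph model therefore supplies regularity that no rate of cut-norm convergence can express.

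The reason is that exposures fluctuate by about $d^{-1/2}$. Only a $d^{-1/2}$ fraction of units have a threshold in this range, and these pivotal units carry essentially all of the spillover. Their edges can be rewired at a cost of $O(d^{-1/2})$ in cut norm, which is the error that every graph already incurs. Our general theorems interpolate between Lipschitz and binary outcomes through a parameter that bounds the steepness of individual responses.

\subsection{Related Work}

The closest results are the central limit theorems of \citet{PW} and \citet{LW}. We take the model and the notion of convergence from the former, and our variance formula extends the one found by the latter. Design-based results that allow general bounded outcomes typically restrict the overlap of neighborhoods \citep{SAH}. \citet{LLL} allow large degrees on fixed graphs under an additive outcome model. Park and Wager also discuss other recent work on dense graphs, which likewise imposes smoothness on outcomes.

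Threshold responses go back to \citet{Gran}. The principle that averaging can replace individual smoothness is standard under independent sampling \citep{CLV}, and \citet{MKW} use it for interference through market prices. In our setting the potential outcomes are fixed and may be aligned with the graph, so the averaging has to come from the graph itself.

\citet{KHS} and \citet{KA} prove design-based minimax bounds by placing priors on unobserved potential outcomes. Our lower bound uses the same general device, in the hypercube form due to \citet{Assouad}. Their estimands contrast fixed exposures, which are hard to realize simultaneously. Ours averages over the design, and it is estimable at rate $\sqrt n$ on the same graphs when outcomes are smooth.

On the graph side, it is well known that small vertex sets can separate cut-norm from spectral pseudorandomness in sparse graphs \citep{KS,ACHKRS}. The relation between the cut norm and Grothendieck's inequality is taken from \citet{AN}, and Lemma \ref{lem:floor} is a standard discrepancy bound in the spirit of \citet{ES}. To our knowledge, the minimax rates and the sharp trade-off below are new.

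\section{Model and Preliminaries}

Section \ref{sec:setting} describes the experiment. Section \ref{sec:errors} introduces two ways to measure the distance between a graph and its limit.

\subsection{Problem Setting}\label{sec:setting}

A finite population is a pair $(G_n,v_n)$. Here $G_n$ is a simple undirected graph on $[n]$, identified with its adjacency matrix, and $v_n=(f_1,\dots,f_n)$ is a list of functions $f_i:\{0,1\}\times[0,1]\to\R$. Unit $i$ has neighborhood $\Nb_i$ and degree $d_i\geq1$. The treatments $W_i$ are independent $\mathrm{Ber}(\pi)$ variables with $\pi\in(0,1)$ fixed, and they are the only source of randomness. We observe
$$Y_i=f_i(W_i,R_i),\qquad R_i=\frac1{d_i}\sum_{j\in\Nb_i}W_j .$$
Write $\sigma^2=\pi(1-\pi)$ and
$$g_i(x)=f_i(1,x)-f_i(0,x),\qquad r_i(x)=\frac{f_i(1,x)}{\pi}+\frac{f_i(0,x)}{1-\pi}.$$
The average direct effect is $\overline\tau_n=n^{-1}\sum_i\E[g_i(R_i)]$. The Horvitz--Thompson (HT) and H\'ajek estimators are
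$$\hat\tau_n^{\HT}=\frac1n\sum_{i=1}^n\Big(\frac{W_i}{\pi}-\frac{1-W_i}{1-\pi}\Big)Y_i,\qquad
\hat\tau_n^{\Haj}=\frac{\sum_iW_iY_i}{\sum_iW_i}-\frac{\sum_i(1-W_i)Y_i}{\sum_i(1-W_i)},$$
with $0/0=0$. Given scale factors $\rho_n\in(0,1]$, we put $d=n\rho_n$. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $\limd$ for convergence in distribution. All inequalities are asserted for large $n$, and we often drop the subscript $n$.

\subsection{Cut Error and Spectral Error}\label{sec:errors}

Let $\cL:[0,1]^2\to[0,\infty)$ be symmetric and continuous, with degree function $D(u)=\int_0^1\cL(u,v)\,dv$. Give the units positions $u_i\in[0,1]$ satisfying $\max_i|u_i-i/n|\to0$. We use $u_i=i/n$ in all constructions; other positions are needed only for sampled graphs. The kernel approximation to $G_n$ is the matrix $M$ with entries $M_{ij}=\rho_n\cL(u_i,u_j)$. We define the \emph{cut error} and the \emph{spectral error} by
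$$\eps_n=\frac1{nd}\max_{S,T\subseteq[n]}\Big|\sum_{i\in S,\,j\in T}(G_n-M)_{ij}\Big|,\qquad
\lambda_n=\frac{\norm{G_n-M}_{\op}}{d}.$$
Since $\cL$ is uniformly continuous, $\eps_n\to0$ is equivalent to cut-norm convergence of the step function $\rho_n^{-1}G_n$ to $\cL$.

\section{Finite Population Convergence without Smoothness}

The limiting variance of \citet{PW} involves derivatives of individual responses. These need not exist here, so we average over units before differentiating. Let $v_n(\cdot,w,x)$ be the step function that equals $f_i(w,x)$ on $((i-1)/n,i/n]$.

\begin{definition}[Convergence of $(G_n,v_n)$]\label{def:conv}
Let $\ell(t,w,x)$ be bounded and measurable, and let $\nu$ be a finite signed measure on $[0,1]$. We write $(G_n,v_n)\to(\cL,\ell,\nu)$ if the units can be labeled so that
\begin{enumerate}[label=(\alph*)]
\item $\eps_n\to0$;
\item $\norm{v_n(\cdot,w,x)-\ell(\cdot,w,x)}_1\to0$ for every $(w,x)$;
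\item for every $z\in\R$ and every continuous $\phi$ on $[0,1]$,
$$\frac{\sqrt d}{n}\sum_{i=1}^n\phi(i/n)\big[g_i(\pi+z/\sqrt d)-g_i(\pi)\big]\to z\int\phi\,d\nu .$$
\end{enumerate}
The errors $\eps_n$ and $\lambda_n$ are always computed in this labeling.
\end{definition}

Parts (a) and (b) are Definition 4 of \citet{PW}, without the requirement that $\ell$ be smooth. Part (c) says that the average direct effect in each region of the latent space has a limiting derivative at $\pi$, on the scale at which exposures fluctuate.

\subsection{Examples}\label{sec:examples}

\subsubsection{Smooth Responses}
Suppose that $f_i$ and $\ell$ have three uniformly bounded derivatives in $x$, as in \citet{PW}. A difference-quotient argument given in their appendix shows that (b) implies $L^1$ convergence of first derivatives. Taylor's theorem then gives (c), with $\nu(du)=[\ell'(u,1,\pi)-\ell'(u,0,\pi)]\,du$. In this case Definition \ref{def:conv} agrees with theirs.

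\subsubsection{Threshold and Rounded Responses}
For $\eta\in(0,1]$, define the staircase
\begin{equation}\label{eq:stair}
\mathsf s_\eta(t,x)=\eta\Big\lfloor\frac{x-\pi}{\eta}+1+\pi-t\Big\rfloor,\qquad t\in(0,1],
\end{equation}
and let $f_i(w,x)=w\,\mathsf s_\eta(i/n,x)$. For $\eta=1$ this is the binary response $w1\{x\geq i/n\}$. For small $\eta$ it is a linear response, rounded to precision $\eta$ with a unit-specific offset. In both cases the population average is affine in $x$ up to an error of $\eta/n$. If $\eta=1$, or if $\eta\to0$ and $\eta\sqrt d\to\infty$, then (b) and (c) hold, with $\nu$ the point mass $\delta_\pi$. See Lemma \ref{lem:stair} in the Appendix.

\section{Central Limit Theorems and Lower Bounds}

We state our results under four conditions, in which $C$ is a fixed constant. For an interval $I\subseteq[0,1]$, let
$$\osc_i(I)=\max_{w}\sup_{x,y\in I}|f_i(w,x)-f_i(w,y)|.$$

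\begin{condition}[Scale Factors]\label{c:scale}
Either $\rho_n=1$ (dense case) or $\rho_n\to0$ (sparse case). Moreover, $d\geq n^\alpha$ for some $\alpha>0$.
\end{condition}

\begin{condition}[Kernel]\label{c:kernel}
The kernel $\cL$ is continuous and $D(u)>0$ for all $u$. In the dense case, $\max\cL<1$.
\end{condition}

\begin{condition}[Degree Profile]\label{c:deg}
We have $d/C\leq d_i\leq Cd$ for all $i$.
\end{condition}

\begin{condition}[Outcomes of Steepness $\kappa_n$]\label{c:out}
We have $|f_i|\leq C$ and $1\leq\kappa_n\leq\sqrt d$, and every interval $I$ satisfies
\begin{enumerate}[label=(\alph*)]
\item $n^{-1}\sum_i\osc_i(I)\leq C(|I|+1/d)$,
\item $\max_i\osc_i(I)\leq C\kappa_n(|I|+1/\sqrt d)$.
\end{enumerate}
\end{condition}

Condition \ref{c:scale} is the same as in \citet{PW}. Conditions \ref{c:kernel} and \ref{c:deg} are stronger than their counterparts, so our counterexamples satisfy all of their assumptions on the graph. Condition \ref{c:out}(a) is what we mean by Lipschitz on average. Condition \ref{c:out}(b) bounds individual slopes at scale $d^{-1/2}$. It holds with $\kappa_n=1$ for uniformly Lipschitz responses, and with $\kappa_n=\sqrt d$ for arbitrary bounded responses.

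\begin{lemma}\label{lem:floor}
Under Conditions \ref{c:scale}--\ref{c:deg}, we have $d^{-1/2}\lesssim\eps_n\leq\lambda_n\lesssim1$.
\end{lemma}

Thus $d^{-1/2}$ is the fastest possible rate in either norm. The quantity that governs our results is
\begin{equation}\label{eq:Gamma}
\Gamma_n=\kappa_n\min\{\lambda_n^2,\ \mu_n\eps_n\},\qquad\text{where }\ \mu_n=\min\{\kappa_n,1/\rho_n\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{c:scale}--\ref{c:out}.
\begin{enumerate}[label=(\alph*)]
\item We have $n\,\E[(\hat\tau_n^{\HT}-\overline\tau_n)^2]\lesssim1+\min\{\Gamma_n,1/\rho_n\}$.
\item If $(G_n,v_n)\to(\cL,\ell,\nu)$ and $\Gamma_n\to0$, then
$$\sqrt n(\hat\tau_n^{\HT}-\overline\tau_n)\limd N(0,V^{\HT}),\qquad\sqrt n(\hat\tau_n^{\Haj}-\overline\tau_n)\limd N(0,V^{\Haj}).$$
Here $V^{\HT}=\sigma^2\int_0^1(\cR+\cQ)^2$ and $V^{\Haj}=\sigma^2\int_0^1(\cR-\overline\cR+\cQ)^2$, where
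$$\cR(u)=\frac{\ell(u,1,\pi)}{\pi}+\frac{\ell(u,0,\pi)}{1-\pi},\qquad\overline\cR=\int_0^1\cR,\qquad\cQ(u)=\int\frac{\cL(u,v)}{D(v)}\,\nu(dv).$$
\end{enumerate}
\end{theorem}

For $\kappa_n=1$ we have $\Gamma_n\leq\eps_n$, so no rate is needed. This recovers the theorem of Park and Wager under our conditions on the graph. Once $\kappa_n$ diverges, a rate is needed, and the next result shows that \eqref{eq:Gamma} is the right one. We call $\kappa_n$ \emph{steep} if either $\kappa_n=\sqrt d$, or $\kappa_n\to\infty$ and $\kappa_n=o(\sqrt d)$.

\begin{theorem}\label{thm:sharp}
Fix $\rho_n$ and $\cL$ satisfying Conditions \ref{c:scale}--\ref{c:kernel}, a steep sequence $\kappa_n$, and rates $\bar\eps_n,\bar\lambda_n\in[d^{-1/2},1]$. Consider all convergent sequences of populations with kernel $\cL$ that satisfy Conditions \ref{c:deg}--\ref{c:out}, $\eps_n=O(\bar\eps_n)$ and $\lambda_n=O(\bar\lambda_n)$. Then $\sqrt n(\hat\tau_n^{\HT}-\overline\tau_n)$ converges in distribution for every such sequence if and only if
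$$\kappa_n\min\{\bar\lambda_n^2,\ \mu_n\bar\eps_n\}\to0.$$
The same holds for the H\'ajek estimator. If $\kappa_n=\sqrt d$, both statements remain true when outcomes are restricted to $\{0,1\}$.
\end{theorem}

Theorem \ref{thm:sharp} concerns two particular estimators. Our main lower bound applies to every function of $(G_n,W,Y)$.

\begin{theorem}\label{thm:lower}
Fix $\rho_n$ and $\cL$ satisfying Conditions \ref{c:scale}--\ref{c:kernel}, and a steep sequence $\kappa_n$. In each case below, there are graphs $G_n$, finite sets $\mathcal V_n$ of outcome lists, and a constant $c>0$ with the following properties. For every choice of $v_n\in\mathcal V_n$, the sequence $(G_n,v_n)$ satisfies Conditions \ref{c:deg}--\ref{c:out} and converges to the same limit $(\cL,\ell,\delta_\pi)$. For all large $n$, every estimator $\hat\tau_n$ satisfies
$$\max_{v_n\in\mathcal V_n}\PP\Big(|\hat\tau_n-\overline\tau_n|\geq c\sqrt{\Lambda_n/n}\Big)\geq c .$$
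\begin{enumerate}[label=(\alph*)]
\item Given $\kappa_n^{-1/2}\leq\bar\lambda_n\leq1$, we can take $\lambda_n=O(\bar\lambda_n)$, $\eps_n=O(1/\kappa_n)$ and $\Lambda_n=\min\{\kappa_n\bar\lambda_n^2,1/\rho_n\}$.
\item Given $\max\{d^{-1/2},\rho_n\}\leq\bar\eps_n\leq1/\kappa_n$, we can take $\eps_n=O(\bar\eps_n)$ and $\Lambda_n=\kappa_n^2\bar\eps_n$.
\end{enumerate}
If $\kappa_n=\sqrt d$, all outcomes are binary. Otherwise the limit is $\ell(t,w,x)=w(x-\pi)$.
\end{theorem}

In both cases, Theorem \ref{thm:upper}(a) bounds the mean squared error of the HT estimator by $O((1+\Lambda_n)/n)$ on all populations that satisfy our conditions with the stated error rates. Hence $\Lambda_n/n$ is the minimax rate whenever $\Lambda_n\gtrsim1$, which is always so in case (a).

Discontinuity is not essential. The remark after the proof of Theorem \ref{thm:lower} gives the same lower bound for infinitely differentiable responses with slope $O(\kappa_n)$. In the sparse case, $\sqrt n$-consistency can therefore fail as soon as the derivative bounds of Park and Wager are replaced by a bound on the slope that diverges, however slowly.

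\subsection{Proof Sketches}

We outline the two main arguments here. Complete proofs are in the Appendix.

\subsubsection{Comparing Neighborhoods at Every Order}
Taylor expansion is unavailable, so we expand each $g_i(R_i)$ in orthogonal polynomials of the treatments. For a threshold response, the higher-order terms are as large as the linear term. Let $e_i$ be the indicator vector of $\Nb_i$, scaled to unit length. The term of order $k$ in $\sum_ig_i(R_i)$ is controlled by a weighted sum of the tensors $e_i^{\otimes k}$. We replace the factors $e_i$, one at a time, by their counterparts $\bar e_i$ computed from the kernel. Since $\norm{\bar e_i}$ is bounded away from one, the replacement costs form a geometric series, and the total cost over all orders is $O(n\Gamma_n)$ in variance. After the replacement, the terms depend on the outcomes only through averages against continuous functions. Definition \ref{def:conv}(c) then eliminates every order except the first.

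\subsubsection{Hiding a Change in the Estimand}
Consider binary outcomes. Take two groups $A$ and $B$ of $m$ units each, and give all members of a group the same neighborhood. In one population, the units of $A$ have thresholds just above $\pi$ and those of $B$ never adopt. In another, the treated units of $A$ always adopt and those of $B$ inherit the thresholds. The two populations have the same thresholds near $\pi$, but their estimands differ by order $m/n$. With constant probability, the exposure of $A$ is high and that of $B$ is low, and then the two populations produce identical data. Using $K$ such pairs of groups hides a change of order $m\sqrt K/n$. The rewiring costs $Km/n$ in cut error and $\sqrt{m/d}$ in spectral error. Only about $n/\sqrt d$ thresholds are available, so the cost in cut error is $O(d^{-1/2})$.

\subsection{Binary Outcomes and Random-Graph Models}

Take $\kappa_n=\sqrt d$. Lemma \ref{lem:floor} gives $\kappa_n\mu_n\eps_n\gtrsim1$, so a small cut error can never make $\Gamma_n$ vanish. Theorems \ref{thm:upper}--\ref{thm:lower} then specialize as follows.

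\begin{corollary}\label{cor:binary}
Consider convergent sequences of populations with binary outcomes that satisfy Conditions \ref{c:scale}--\ref{c:deg} and \ref{c:out}(a).
\begin{enumerate}[label=(\alph*)]
\item If $\norm{G_n-M}_{\op}=o(d^{3/4})$, the conclusions of Theorem \ref{thm:upper}(b) hold. They can fail when $\norm{G_n-M}_{\op}=O(d^{3/4})$, even if $\eps_n=O(d^{-1/2})$.
\item Over populations with $\eps_n=O(d^{-1/2})$ and $\lambda_n=O(\bar\lambda_n)$, where $d^{-1/4}\leq\bar\lambda_n\leq1$, the minimax mean squared error has order $\min\{\bar\lambda_n^2\sqrt d/n,\ 1/d\}$. Without a spectral restriction, it has order $\min\{\sqrt d/n,\ 1/d\}$.
\end{enumerate}
\end{corollary}

In the dense case the rate $\sqrt n$ survives, but normality need not.

\begin{proposition}\label{prop:atom}
Let $\rho_n=1$, $\pi=1/2$ and $\cL\equiv1/2$, and let $h_n\to\infty$ with $h_n=o(\sqrt n)$. There is a convergent sequence with binary outcomes, satisfying Conditions \ref{c:scale}--\ref{c:out} and $\eps_n=O(h_n/\sqrt n)$, for which
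$$\sqrt n(\hat\tau_n^{\Haj}-\overline\tau_n)\limd\sqrt2\,\big(\max\{\zeta_1,0\}-\max\{\zeta_2,0\}\big),$$
where $\zeta_1,\zeta_2$ are independent standard normal variables. This law has an atom of mass $1/4$ at zero.
\end{proposition}

Sampled graphs behave differently. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $u_1\leq\dots\leq u_n$ be the first $n$ of them in increasing order. Given these, join each pair $i\neq j$ independently with probability $\rho_n\cL(u_i,u_j)$. Up to labeling, this is the graph model of \citet{LW}.

\begin{corollary}\label{cor:random}
Under Conditions \ref{c:scale}--\ref{c:kernel}, almost every sequence of sampled graphs satisfies Condition \ref{c:deg} and $\lambda_n=O(d^{-1/2})$. On such a sequence, the conclusions of Theorem \ref{thm:upper}(b) hold for all outcomes that satisfy Condition \ref{c:out} and Definition \ref{def:conv}(b)--(c), including binary outcomes chosen after the graphs are drawn.
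\end{corollary}

For binary outcomes, the graphs in Corollary \ref{cor:random} and in Theorem \ref{thm:lower}(a) have the same limit and the same order of cut error. In the sparse case, the same family of outcomes gives a central limit theorem on the former and admits no uniformly $\sqrt n$-consistent estimator on the latter.

\section{Discussion}

Cut-norm convergence describes sets that contain a positive fraction of the units. Bounded individual slopes ensure that spillovers are spread over such sets. As responses become steeper, spillovers can concentrate on a vanishing fraction of units, and the graph must be regular at that finer scale. Theorem \ref{thm:sharp} gives the exact rates required in the cut and operator norms.

Our sharpness statements are worst-case statements over classes of populations. A particular population may obey a central limit theorem even though $\Gamma_n$ does not vanish. Theorem \ref{thm:lower} treats the Bernoulli design only, and it does not determine the minimax rate for every joint constraint on $\eps_n$ and $\lambda_n$. We have also not addressed variance estimation, or extended Theorem \ref{thm:upper} to the unbounded kernels and heavier degree profiles that Park and Wager allow.

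\begin{thebibliography}{99}
\bibitem[Alon et~al.(2010)]{ACHKRS} N.~Alon, A.~Coja-Oghlan, H.~H\`an, M.~Kang, V.~R\"odl, and M.~Schacht. Quasi-randomness and algorithmic regularity for graphs with general degree distributions. \emph{SIAM Journal on Computing}, 39, 2010.
\bibitem[Alon and Naor(2006)]{AN} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM Journal on Computing}, 35, 2006.
\bibitem[Assouad(1983)]{Assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 296, 1983.
\bibitem[Chen et~al.(2003)]{CLV} X.~Chen, O.~Linton, and I.~Van Keilegom. Estimation of semiparametric models when the criterion function is not smooth. \emph{Econometrica}, 71, 2003.
\bibitem[Erd\H{o}s and Spencer(1972)]{ES} P.~Erd\H{o}s and J.~Spencer. Imbalances in $k$-colorations. \emph{Networks}, 1, 1972.
\bibitem[Granovetter(1978)]{Gran} M.~Granovetter. Threshold models of collective behavior. \emph{American Journal of Sociology}, 83, 1978.
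\bibitem[Kandiros et~al.(2026)]{KHS} V.~Kandiros, C.~Harshaw, and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem[Karwa and Airoldi(2026)]{KA} V.~Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem[Krivelevich and Sudakov(2006)]{KS} M.~Krivelevich and B.~Sudakov. Pseudo-random graphs. In \emph{More Sets, Graphs and Numbers}. Springer, 2006.
\bibitem[Lei and Rinaldo(2015)]{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43, 2015.
\bibitem[Li and Wager(2022)]{LW} S.~Li and S.~Wager. Random graph asymptotics for treatment effect estimation under network interference. \emph{Annals of Statistics}, 50, 2022.
\bibitem[Lu et~al.(2024)]{LLL} X.~Lu, H.~Li, and H.~Liu. Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205, 2024.
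\bibitem[Munro et~al.(2025)]{MKW} E.~Munro, X.~Kuang, and S.~Wager. Treatment effects in market equilibrium. \emph{American Economic Review}, 115, 2025.
\bibitem[O'Donnell(2014)]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Park and Wager(2026)]{PW} B.~Park and S.~Wager. Treatment effect estimation under convergent network interference. arXiv:2603.25032, 2026.
\bibitem[S\"avje et~al.(2021)]{SAH} F.~S\"avje, P.~M. Aronow, and M.~G. Hudgens. Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics}, 49, 2021.
\end{thebibliography}

\newpage
\appendix

\section{Technical Lemmas for Graphs}

Write $\Delta=G_n-M$, and let $G_i,M_i,\Delta_i$ denote rows. By Conditions \ref{c:scale}--\ref{c:kernel}, there is a fixed $\beta\in(0,1)$ with $\max_{i,j}M_{ij}\leq\beta^2$. Also, $\bar d_i=\sum_jM_{ij}$ satisfies $\bar d_i/d=D(u_i)+o(1)$ uniformly in $i$, so $\bar d_i$ has order $d$. Define
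$$e_i=G_i/\sqrt{d_i},\qquad\bar e_i=M_i/\sqrt{\bar d_i}.$$
Then $\norm{e_i}=1$ and $\norm{\bar e_i}^2\leq\max_jM_{ij}$. In particular, $\norm{\bar e_i}\leq\beta$ and $\norm{\bar e_i}\lesssim\sqrt\rho$.

Besides classical probability inequalities, we use two published results.
\begin{itemize}
\item \emph{Grothendieck's inequality} \citep[see][]{AN}. For any real matrix $\Delta$ and vectors $x_j,y_i$ of norm at most one in a real Hilbert space,
\begin{equation}\label{eq:groth}
\sum_{i,j}\Delta_{ij}\langle y_i,x_j\rangle\leq2\max_{a,b\in\{\pm1\}^n}a^\top\Delta b\leq8\max_{S,T}\Big|\sum_{i\in S,j\in T}\Delta_{ij}\Big|.
\end{equation}
\item \emph{Spectral concentration} \citep[Theorem 5.2]{LR}. Let $G$ be a graph on $[n]$ with independent edges, each of probability at most $d'/n$, where $d'\geq\log n$. Then $\norm{G-\E G}_{\op}\leq C'\sqrt{d'}$ with probability at least $1-n^{-2}$, for an absolute constant $C'$.
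\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:floor}]
We have $|1_S^\top\Delta1_T|\leq n\norm\Delta_{\op}$, so $\eps\leq\lambda$. The symmetric matrix $\Delta$ has absolute row sums $O(d)$, so $\lambda\lesssim1$. For a uniform sign vector $b$, the second inequality in \eqref{eq:groth} and Khintchine's inequality give
$$4nd\eps\geq\E\norm{\Delta b}_1\geq2^{-1/2}\sum_i\norm{\Delta_i}\geq2^{-1/2}(1-\beta^2)\sum_i\sqrt{d_i}\gtrsim n\sqrt d.\qedhere$$
\end{proof}

From here through Appendix \ref{app:clt}, we assume Conditions \ref{c:scale}--\ref{c:out}. Let $I_l=\{x\in[0,1]:|x-\pi|\leq l/\sqrt d\}$, and measure the sensitivity of unit $i$ by
$$s_i=\sum_{l\geq1}\exp(-l)\osc_i(I_l).$$
Condition \ref{c:out} gives
\begin{equation}\label{eq:s}
\sum_is_i\lesssim\frac n{\sqrt d},\qquad\max_is_i\lesssim\frac\kappa{\sqrt d},\qquad\sum_is_i^2\lesssim\frac{n\kappa}d .
\end{equation}
Moreover, $|f_i(w,R_i)-f_i(w,\pi)|\leq\sum_l\osc_i(I_l)1\{\sqrt d|R_i-\pi|\geq l-1\}$. By Hoeffding's inequality, the $l$th event has probability at most $2\exp(-2(l-1)^2/C)$. Hence
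\begin{equation}\label{eq:L2}
\norm{f_i(w,R_i)-f_i(w,\pi)}_{L^2}\lesssim s_i .
\end{equation}

\begin{lemma}\label{lem:mix}
Let $\Theta=(n\sqrt d)^{-1}\sum_is_i|d_i-\bar d_i|$. Then $\Theta^2\lesssim\Gamma$. If $y_1,\dots,y_n$ are vectors in a real Hilbert space with $\norm{y_i}\leq s_i$, then
$$\norm[\Big]{\sum_i(e_i-\bar e_i)\otimes y_i}^2\lesssim n\Gamma,$$
with a constant that does not depend on the space or the vectors.
\end{lemma}

\begin{proof}
The vector with entries $d_i-\bar d_i$ is $\Delta\mathbf 1$. Its $\ell^\infty$ norm is $O(d)$, its $\ell^1$ norm is at most $2nd\eps$, and its $\ell^2$ norm is at most $\lambda d\sqrt n$. Pairing these with \eqref{eq:s} gives $\Theta\lesssim\min\{1,\kappa\eps,\lambda\sqrt\kappa\}$. Thus $\Theta^2\lesssim\min\{\kappa\eps,\kappa\lambda^2\}\leq\Gamma$, since $\mu\geq1$.

Next, write
$$e_i-\bar e_i=\Delta_i/\sqrt{d_i}+\Big(\sqrt{\bar d_i/d_i}-1\Big)\bar e_i .$$
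The second term contributes a tensor of norm $\lesssim\sqrt\rho\sum_is_i|d_i-\bar d_i|/d=\sqrt n\,\Theta$. The first contributes a tensor of squared norm $\sum_j\norm{x_j}^2$, where $x_j=\sum_i\Delta_{ij}y_i/\sqrt{d_i}$. We bound this sum in two ways. On the one hand,
$$\sum_j\norm{x_j}^2\leq\norm\Delta_{\op}^2\sum_is_i^2/d_i\lesssim n\kappa\lambda^2 .$$
On the other hand, $\norm{y_i}/\sqrt{d_i}\lesssim\kappa/d$. Applying \eqref{eq:groth} with unit vectors in the directions $x_j$ gives $\sum_j\norm{x_j}\lesssim n\kappa\eps$. We also have $\norm{x_j}\lesssim\kappa$, because $\sum_i|\Delta_{ij}|\lesssim d$, and $\norm{x_j}\lesssim n/d$, because $|\Delta_{ij}|\leq1$. Therefore $\max_j\norm{x_j}\lesssim\mu$ and $\sum_j\norm{x_j}^2\lesssim n\kappa\mu\eps$.
\end{proof}

\begin{lemma}\label{lem:tensor}
If the real numbers $y_{ik}$, $1\leq k\leq n$, satisfy $\sum_ky_{ik}^2\leq s_i^2$ for each $i$, then
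$$\sum_k\norm[\Big]{\sum_iy_{ik}\big(e_i^{\otimes k}-\bar e_i^{\otimes k}\big)}^2\lesssim n\Gamma .$$
\end{lemma}

\begin{proof}
We use the identity
$$e_i^{\otimes k}-\bar e_i^{\otimes k}=\sum_{l=0}^{k-1}\bar e_i^{\otimes l}\otimes(e_i-\bar e_i)\otimes e_i^{\otimes(k-l-1)}.$$
Fix $l$ and take the direct sum over $k>l$ of the corresponding terms. After reordering tensor factors, their contribution is $\sum_i(e_i-\bar e_i)\otimes y_i^{(l)}$, where
$$y_i^{(l)}=\bigoplus_{k>l}y_{ik}\,\bar e_i^{\otimes l}\otimes e_i^{\otimes(k-l-1)},\qquad\norm{y_i^{(l)}}\leq\beta^ls_i .$$
By Lemma \ref{lem:mix}, this contribution has norm $\lesssim\beta^l\sqrt{n\Gamma}$. The triangle inequality over $l\geq0$ completes the proof.
\end{proof}

\section{Linearization of the HT and H\'ajek Estimators}

Let $\chi_j=(W_j-\pi)/\sigma$ and $\chi_S=\prod_{j\in S}\chi_j$. The variables $\chi_S$ form an orthonormal basis for functions of $W$ \citep[Chapter 8]{OD}. Checking the two values of $W_i$ shows that the $i$th summand of the HT estimator equals $g_i(R_i)+\sigma\chi_ir_i(R_i)$. Hence
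\begin{equation}\label{eq:decomp}
n(\hat\tau_n^{\HT}-\overline\tau_n)=\sigma\sum_ir_i(\pi)\chi_i+\Sigma+\Xi,
\end{equation}
where
$$\Sigma=\sum_i\big(g_i(R_i)-\E g_i(R_i)\big),\qquad\Xi=\sigma\sum_i\chi_i\big(r_i(R_i)-r_i(\pi)\big).$$
A function of $R_i$ is symmetric in the treatments of $\Nb_i$. It is therefore a linear combination of the orthonormal variables
$$\psi_{ik}=\binom{d_i}k^{-1/2}\sum_{S\subseteq\Nb_i,\,|S|=k}\chi_S,\qquad0\leq k\leq d_i .$$
Write $g_i(R_i)-g_i(\pi)=\sum_ka_{ik}\psi_{ik}$ and $r_i(R_i)-r_i(\pi)=\sum_ka'_{ik}\psi_{ik}$, with coefficients equal to zero for $k>d_i$. By \eqref{eq:L2},
\begin{equation}\label{eq:coef}
\sum_k\big(a_{ik}^2+(a'_{ik})^2\big)\lesssim s_i^2 .
\end{equation}
Let $k_0=\lceil\log n/\log(1/\beta)\rceil$. For $1\leq k\leq k_0$, define
$$b_{ik}=a_{ik}\Big(\frac{d_i^k}{d_i(d_i-1)\cdots(d_i-k+1)}\Big)^{1/2},\qquad F_k=\sum_ib_{ik}\,\bar e_i^{\otimes k}.$$
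Since $k_0^2/d\to0$, we have $b_{ik}=(1+o(1))a_{ik}$ uniformly. By \eqref{eq:s} and the bounds on $\norm{\bar e_i}$,
\begin{equation}\label{eq:F}
\norm{F_k}\lesssim\sqrt\rho\,\beta^{k-1}\sum_is_i\lesssim\sqrt n\,\beta^{k-1}.
\end{equation}

\begin{lemma}\label{lem:lin}
We have
$$\E\Big[\Big(\Sigma-\sum_jF_1(j)\chi_j\Big)^2\Big]+\E[\Xi^2]\lesssim n\Gamma+\sum_{k=2}^{k_0}\norm{F_k}^2+o(n).$$
\end{lemma}

\begin{proof}
The variables $\Sigma_k=\sum_ia_{ik}\psi_{ik}$, $k\geq1$, are orthogonal and sum to $\Sigma$.

\emph{Low orders.} We have $\Sigma_1=\sum_j\chi_j\sum_ib_{i1}e_i(j)$. For $2\leq k\leq k_0$, the entry of $\sum_ib_{ik}e_i^{\otimes k}$ at a tuple of distinct indices is $(k!)^{-1/2}$ times the coefficient of the corresponding $\chi_S$ in $\Sigma_k$. Each set $S$ arises from $k!$ tuples, so $\E[\Sigma_k^2]\leq\norm{\sum_ib_{ik}e_i^{\otimes k}}^2$. Lemma \ref{lem:tensor} and \eqref{eq:coef} now give
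$$\E\Big[\Big(\Sigma_1-\sum_jF_1(j)\chi_j\Big)^2\Big]+\sum_{k=2}^{k_0}\E[\Sigma_k^2]\lesssim n\Gamma+\sum_{k=2}^{k_0}\norm{F_k}^2 .$$

\emph{High orders.} Let $n_{ij}=|\Nb_i\cap\Nb_j|$ and $c_{ij}=\langle e_i,e_j\rangle=n_{ij}/\sqrt{d_id_j}\in[0,1]$. By Lemma \ref{lem:tensor} and $\beta^{k_0}\leq1/n$,
$$H:=\sum_{i,j}s_is_jc_{ij}^{k_0}=\norm[\Big]{\sum_is_ie_i^{\otimes k_0}}^2\lesssim n\Gamma+\beta^{2k_0}\Big(\sum_is_i\Big)^2\lesssim n\Gamma+1 .$$
The inequality $\binom ak/\binom bk\leq(a/b)^k$, valid for $a\leq b$ and $k\leq b$, gives
$$0\leq\E[\psi_{ik}\psi_{jk}]=\binom{n_{ij}}k\binom{d_i}k^{-1/2}\binom{d_j}k^{-1/2}\leq c_{ij}^k .$$
By \eqref{eq:coef} and Cauchy--Schwarz over $k$, we get $\sum_{k>k_0}\E[\Sigma_k^2]\lesssim H$.

\emph{The term $\Xi$.} We have $\Xi=\sigma\sum_{i,k}a'_{ik}\chi_i\psi_{ik}$. For fixed $i$, the variables $\chi_i\psi_{ik}$ are orthonormal, since $i\notin\Nb_i$. For $i\neq j$, the variables $\chi_i\psi_{ik}$ and $\chi_j\psi_{jl}$ share a basis element only if $j\in\Nb_i$ and $k=l\geq1$. In that case their inner product is
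$$p_{ijk}=\binom{n_{ij}}{k-1}\binom{d_i}k^{-1/2}\binom{d_j}k^{-1/2}\leq\frac{k\,\tilde c_{ij}^{\,k-1}}{\sqrt{d_id_j}},\qquad\tilde c_{ij}=\frac{n_{ij}}{\sqrt{(d_i-1)(d_j-1)}}.$$
If $c_{ij}\geq1-1/k_0$, then $p_{ijk}\leq1\leq4c_{ij}^{k_0}$. Otherwise $\tilde c_{ij}\leq1-1/(2k_0)$, and $k\tilde c_{ij}^{\,k-1}\leq\sum_{l\geq0}\tilde c_{ij}^{\,l}\leq2k_0$. In both cases, $p_{ijk}\lesssim c_{ij}^{k_0}+k_0/d$. Since $\sum_i\sum_{j\in\Nb_i}s_is_j\lesssim d\sum_is_i^2$, it follows that
$$\E[\Xi^2]\lesssim H+k_0\sum_is_i^2\lesssim n\Gamma+1+nk_0/\sqrt d=n\Gamma+o(n).\qedhere$$
\end{proof}

The next lemma does not require $\Gamma\to0$.

\begin{lemma}\label{lem:haj}
Under Definition \ref{def:conv}(b), we have $\hat\tau_n^{\Haj}=\hat\tau_n^{\HT}-\overline\cR\,\bar Z+o_p(n^{-1/2})$, where $\bar Z=n^{-1}\sum_i(W_i-\pi)$.
\end{lemma}

\begin{proof}
Let $\hat y_1=(n\pi)^{-1}\sum_iW_iY_i$ and $\hat y_0=(n(1-\pi))^{-1}\sum_i(1-W_i)Y_i$. When both arms are nonempty,
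$$\hat\tau_n^{\Haj}=\hat\tau_n^{\HT}-\bar Z\Big(\frac{\hat y_1}{\pi+\bar Z}+\frac{\hat y_0}{1-\pi-\bar Z}\Big).$$
By \eqref{eq:s} and \eqref{eq:L2}, replacing each $Y_i$ by $f_i(W_i,\pi)$ changes $\hat y_w$ by $o_p(1)$. Chebyshev's inequality then gives $\hat y_w\to\int_0^1\ell(u,w,\pi)\,du$ in probability. The claim follows from $\bar Z=O_p(n^{-1/2})$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:random}}\label{app:clt}

We first translate Definition \ref{def:conv}(c) into a statement about the coefficients $b_{ik}$.

\begin{lemma}\label{lem:coef}
Assume Definition \ref{def:conv}(c) and $\Gamma\to0$. For each fixed $k\geq1$ and continuous $\phi$,
$$\frac{\sqrt d}n\sum_i\phi(u_i)b_{ik}\to\sigma1\{k=1\}\int\phi\,D^{-1/2}\,d\nu .$$
\end{lemma}

\begin{proof}
Since $\Theta\to0$ by Lemma \ref{lem:mix}, we have
\begin{equation}\label{eq:deg}
\frac{\sqrt d}n\sum_is_i\,\big|d_i/d-D(u_i)\big|\to0 .
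\end{equation}
Let $\gamma_i(y)=g_i(\pi+y/\sqrt d)-g_i(\pi)$. For fixed $y$ we have $|\gamma_i(y)|\lesssim s_i$. By \eqref{eq:s}, we may therefore replace $\phi(i/n)$ by $\phi(u_i)$ in Definition \ref{def:conv}(c).

\emph{Step 1.} Fix $z\in\R$, and let $\E_z$ and $\PP_z$ refer to Bernoulli assignment with probability $\pi+z/\sqrt d$. Put $\tilde R_i=\sqrt d(R_i-\pi)$. We claim that
\begin{equation}\label{eq:tilt}
\frac{\sqrt d}n\sum_i\phi(u_i)\E_z[\gamma_i(\tilde R_i)]\to z\int\phi\,d\nu .
\end{equation}
By the Berry--Esseen theorem, the Kolmogorov distance between the law of $\tilde R_i$ and $N(z,\sigma^2d/d_i)$ tends to zero uniformly in $i$. By Condition \ref{c:deg}, these normal densities have a common integrable envelope.

Fix an integer $J$ and divide $[-J,J)$ into cells $I=[y,y+1/J)$. Let $q$ map each cell to its left endpoint and vanish outside $[-J,J)$. We bound the effect of replacing $\tilde R_i$ by $q(\tilde R_i)$ in \eqref{eq:tilt}. For each cell, Condition \ref{c:out}(a) gives
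$$\frac{\sqrt d}n\sum_i\osc_i(\pi+I/\sqrt d)\leq C(1/J+d^{-1/2}),$$
and the envelope shows that $\limsup_n\sum_I\max_i\PP_z(\tilde R_i\in I)$ is bounded independently of $J$. Outside $[-J,J)$, Hoeffding's inequality bounds the effect by a constant times
$$\frac{\sqrt d}n\sum_i\sum_{l>J}\exp(-l)\osc_i(I_l)\lesssim\sum_{l>J}l\exp(-l).$$
The total effect thus has limit superior $O(1/J)$, with a constant depending on $z$ and $\phi$.

After the replacement, the left side of \eqref{eq:tilt} is a sum over the finitely many cells $I=[y,y+1/J)$ of
$$\frac{\sqrt d}n\sum_i\phi(u_i)\gamma_i(y)\PP_z(\tilde R_i\in I).$$
Let $\zeta_u\sim N(z,\sigma^2/D(u))$. Uniformly in $i$, we have $\PP_z(\tilde R_i\in I)=\PP(\zeta_{u_i}\in I)+O(|d_i/d-D(u_i)|)+o(1)$, and $u\mapsto\PP(\zeta_u\in I)$ is continuous. By \eqref{eq:deg} and Definition \ref{def:conv}(c), the sum over cells converges to $\int\phi(u)\E[q(\zeta_u)]\,\nu(du)$. Letting $J\to\infty$ proves \eqref{eq:tilt}.

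\emph{Step 2.} We have $\E_z[\psi_{ik}]=\binom{d_i}k^{1/2}(z/(\sigma\sqrt d))^k$. Subtracting the case $z=0$ from \eqref{eq:tilt} gives, for every real $z$,
$$\sum_{k\geq1}\alpha_{nk}(z/\sigma)^k\to z\int\phi\,d\nu,\qquad\alpha_{nk}=\frac{\sqrt d}n\sum_i\phi(u_i)a_{ik}\binom{d_i}k^{1/2}d^{-k/2}.$$
By \eqref{eq:s} and \eqref{eq:coef}, $|\alpha_{nk}|\lesssim C^{k/2}/\sqrt{k!}$. Every subsequence therefore has a further subsequence along which all coefficients converge. By dominated convergence, the limiting power series equals $z\int\phi\,d\nu$ on $\R$. Hence $\alpha_{nk}\to\sigma1\{k=1\}\int\phi\,d\nu$. For fixed $k$, \eqref{eq:deg} gives
$$\sqrt{k!}\,\alpha_{nk}=\frac{\sqrt d}n\sum_i\phi(u_i)D(u_i)^{k/2}b_{ik}+o(1).$$
Replacing $\phi$ by $\phi D^{-k/2}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The first term of \eqref{eq:decomp} has variance $O(n)$. Lemma \ref{lem:lin} and \eqref{eq:F} give $\E[(\Sigma+\Xi)^2]\lesssim n(1+\Gamma)$. The triangle inequality, \eqref{eq:s} and \eqref{eq:L2} also give $\E[(\Sigma+\Xi)^2]\lesssim n^2/d=n/\rho$. This proves (a).

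For (b), note that $\bar e_i(j)=(\sqrt d/n)\big[\cL(u_i,u_j)D(u_i)^{-1/2}+o(1)\big]$ uniformly in $i,j$. Thus, for fixed $k$,
$$F_k(j_1,\dots,j_k)=\Big(\frac{\sqrt d}n\Big)^{k-1}\Big[\frac{\sqrt d}n\sum_ib_{ik}D(u_i)^{-k/2}\prod_{l=1}^k\cL(u_i,u_{j_l})+o(1)\Big].$$
The functions $D^{-k/2}\prod_l\cL(\cdot,x_l)$, for $x\in[0,1]^k$, form a compact subset of $C[0,1]$. The linear functionals in Lemma \ref{lem:coef} have bounded norms, so they converge uniformly on this subset. It follows that $F_1(j)=\sigma\cQ(u_j)+o(1)$ uniformly in $j$, and that
$$\norm{F_k}^2=n^k\cdot o\big((d/n^2)^{k-1}\big)=o(n)\qquad\text{for each fixed }k\geq2 .$$
By \eqref{eq:F} and dominated convergence, $\sum_{k=2}^{k_0}\norm{F_k}^2=o(n)$. Now \eqref{eq:decomp} and Lemma \ref{lem:lin} yield
$$\sqrt n(\hat\tau_n^{\HT}-\overline\tau_n)=\frac\sigma{\sqrt n}\sum_j\big(r_j(\pi)+\cQ(u_j)\big)\chi_j+o_p(1).$$
The coefficients are bounded, and as step functions they converge to $\cR+\cQ$ in $L^1$. The Lindeberg theorem gives the limit $N(0,V^{\HT})$. By Lemma \ref{lem:haj}, the H\'ajek estimator has the same expansion with $\overline\cR$ subtracted from each coefficient.
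\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
By the Glivenko--Cantelli theorem, $\max_i|u_i-i/n|\to0$ almost surely. Condition on such a sequence of positions. Then $\E G_n$ equals $M$ off the diagonal, and all expected degrees have order $d\geq n^\alpha$. Chernoff's inequality, spectral concentration and the Borel--Cantelli lemma give Condition \ref{c:deg} and $\lambda=O(d^{-1/2})$ almost surely. This event does not involve the outcomes. On it, $\Gamma\leq\sqrt d\,\lambda^2\to0$ and $\eps\to0$, so Theorem \ref{thm:upper}(b) applies.
\end{proof}

\section{Proofs of the Lower Bounds}

Throughout this section, $u_i=i/n$, the sequence $\kappa$ is steep, and $\eta=\kappa/\sqrt d$. Thus either $\eta=1$ or $\eta\to0$.

\subsection{Graphs and Outcomes}

\begin{lemma}\label{lem:graph}
Let $S\subseteq[n]$ with $|S|=o(n)$. There is a graph $G^S$ in which the vertices of $S$ are isolated, all other degrees lie in $[d/C_0,C_0d]$ for a constant $C_0$ depending only on $\cL$, and
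$$\eps\lesssim d^{-1/2}+|S|/n,\qquad\lambda\lesssim d^{-1/2}+\sqrt{|S|/n}.$$
Taking the union of any graph with $K$ vertex-disjoint complete bipartite graphs, each with sides of sizes at most $m$ and $m'$, increases $\eps$ by at most $2Kmm'/(nd)$ and $\lambda$ by at most $\sqrt{mm'}/d$.
\end{lemma}

\begin{proof}
Join each pair $i\neq j$ outside $S$ independently with probability $M_{ij}$. Outside $S$, the expected degrees are $d(D(u_i)+o(1))$. By Chernoff's inequality and spectral concentration, some realization has the stated degrees and is within $O(\sqrt d)$ of its expectation in operator norm. The expectation differs from $M$ only on the diagonal and in the rows and columns of $S$. These are $O(n+n|S|)$ entries of size $O(\rho)$. Their sum bounds their effect on the cut norm, and their Frobenius norm bounds their effect on the operator norm. For the last claim, the matrix of new edges is nonnegative and entrywise dominated by the adjacency matrix of the bipartite graphs. That matrix has at most $2Kmm'$ nonzero entries and operator norm at most $\sqrt{mm'}$.
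\end{proof}

\begin{lemma}\label{lem:stair}
Let $B\subseteq[n]$ with $|B|\leq n/\kappa$, and let $n'=n-|B|$. For $i\notin B$, let $t_i$ be the rank of $i$ in $[n]\setminus B$ divided by $n'$, and put $g_i=\mathsf s_\eta(t_i,\cdot)$. For $i\in B$, put $g_i=0$. Then $f_i(w,x)=wg_i(x)$ satisfies Condition \ref{c:out} and Definition \ref{def:conv}(b)--(c) with $\nu=\delta_\pi$. The limit is $\ell(t,w,x)=w1\{x\geq t\}$ if $\eta=1$, and $\ell(t,w,x)=w(x-\pi)$ if $\eta\to0$.
\end{lemma}

\begin{proof}
For $i\notin B$, we have $|t_i-i/n|=O(1/\kappa)$ and $|g_i(x)-(x-\pi)|\leq2\eta$. Together with $\mathsf s_1(t,x)=1\{x\geq t\}$, this gives boundedness and Definition \ref{def:conv}(b). The function $g_i$ is a right-continuous nondecreasing step function, with jumps of size $\eta$ at the points of $\theta_i+\eta\mathbb Z$, where
$$\theta_i=\pi+\eta(t_i-\pi).$$
Hence $\osc_i(I)\leq|I|+\eta$, which gives Condition \ref{c:out}(b). The jumps of all units together form an arithmetic progression with spacing $\eta/n'$, each point occurring once. Hence $\sum_i\osc_i(I)\leq n'|I|+\eta$, which gives Condition \ref{c:out}(a). Finally, there are $n'|z|/\kappa+O(1)$ jumps between $\pi$ and $\pi+z/\sqrt d$. For large $n$, they all belong to units with $|t_i-\pi|\leq|z|/\kappa$. Since $\eta\sqrt d=\kappa=o(n)$, the sum in Definition \ref{def:conv}(c) converges to $z\phi(\pi)$.
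\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $K$ and $m$ be positive integers, to be chosen later, with
\begin{equation}\label{eq:Km}
K\leq2n/d,\qquad m\leq d,\qquad Km\leq n/\kappa .
\end{equation}

\emph{The graph.} Put $n'=n-Km$. Let $A$ consist of the $Km$ integers following $\lfloor\pi n'\rfloor$, and let $B=A+Km$. Divide $A$ into groups $A_1,\dots,A_K$ of size $m$, and let $B_k=A_k+Km$. Choose disjoint sets $T_1,\dots,T_K,T'_1,\dots,T'_K$ of size $\lfloor d/8\rfloor$ outside $A\cup B$. This is possible because they contain at most $n/2$ vertices in total, while $|A\cup B|=o(n)$. Starting from $G^{A\cup B}$, join $A_k$ completely to $T_k$ and $B_k$ completely to $T_k'$. The resulting graph $G_n$ satisfies Condition \ref{c:deg}, since $m\leq d$. By Lemma \ref{lem:graph} and $Km/n\leq2m/d$,
\begin{equation}\label{eq:cost}
\eps\lesssim d^{-1/2}+Km/n,\qquad\lambda\lesssim\sqrt{m/d}.
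\end{equation}
All units of $A_k$ share one exposure $R_{A_k}$, and all units of $B_k$ share an exposure $R_{B_k}$ that is independent of it.

\emph{The outcomes.} Start from the functions $g_i$ of Lemma \ref{lem:stair} with this set $B$. For $a\in A$, we have $t_a=a/n'$, so
$$\pi<\theta_a\leq\pi+\eta Km/n'\leq\pi+2/\sqrt d .$$
For $\xi\in\{0,1\}^K$ and $a\in A_k$, define
$$g_a^\xi(x)=g_a(x)+\eta\xi_k1\{x<\theta_a\},\qquad g^\xi_{a+Km}(x)=\eta\xi_k1\{x\geq\theta_a\}.$$
Leave all other units unchanged, and let $\mathcal V_n$ consist of the $2^K$ lists $f_i(w,x)=wg_i^\xi(x)$. Setting $\xi_k=1$ moves the jump at $\theta_a$ from unit $a$ to unit $a+Km$. The functions remain bounded and nondecreasing, and the set of jumps is unchanged. Only $o(n)$ units are affected, and the position of the unit carrying a jump moves by at most $1/\kappa$. The proof of Lemma \ref{lem:stair} therefore applies uniformly in $\xi$, with the same limit. If $\eta=1$, all outcomes are binary.

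\emph{The lower bound.} The estimand is $\overline\tau_n(\xi)=\overline\tau_n(0)+\sum_k\omega_k\xi_k$, where
$$\omega_k=\frac\eta n\sum_{a\in A_k}\big[\PP(R_{A_k}<\theta_a)+\PP(R_{B_k}\geq\theta_a)\big]\geq\frac{\eta m}n\PP(R_{A_k}\leq\pi)\geq\frac{\eta m}{3n}.$$
Let $\mathcal H$ be the set of $k$ such that $R_{A_k}\geq\pi+2/\sqrt d$ and $R_{B_k}\leq\pi$. This set depends only on $W$, and the observed outcomes do not depend on $\xi_k$ for $k\in\mathcal H$. By the central limit theorem for the binomial distribution, $\PP(k\in\mathcal H)\geq p$ for a constant $p>0$. As $|\mathcal H|\leq K$, it follows that $\PP(|\mathcal H|\geq pK/2)\geq p/2$.

Draw $\xi$ uniformly and independently of $W$, and condition on $W$ and $(\xi_k)_{k\notin\mathcal H}$. The data, and hence $\hat\tau_n$, are then fixed. The estimand is a constant plus $X=\sum_{k\in\mathcal H}\omega_k(\xi_k-1/2)$. Conditionally, $X$ is symmetric and $\E X^4\leq3(\E X^2)^2$, so the Paley--Zygmund inequality gives $\PP(X^2\geq\E X^2/2)\geq1/12$. By symmetry, $X$ is at distance at least $(\E X^2/2)^{1/2}$ from any given number with probability at least $1/24$. Since $\E X^2\geq|\mathcal H|(\eta m/(6n))^2$, we obtain, unconditionally,
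\begin{equation}\label{eq:lb}
\PP\Big(|\hat\tau_n-\overline\tau_n(\xi)|\geq\frac{\sqrt p}{12}\cdot\frac{\eta m\sqrt K}n\Big)\geq\frac p{48}.
\end{equation}
The same bound must hold for at least one fixed $\xi$.

\emph{The parameters.} In case (a), we have $1\leq\Lambda\leq n/d$. Take $K=\lceil n/(d\Lambda)\rceil$ and $m=\lfloor n/(\kappa K)\rfloor$. Then $K\leq2n/(d\Lambda)$ and $d\Lambda/(4\kappa)\leq m\leq d\Lambda/\kappa\leq d\bar\lambda^2$. Thus \eqref{eq:Km} holds, and \eqref{eq:cost} gives $\eps\lesssim1/\kappa$ and $\lambda\lesssim\bar\lambda$. In case (b), take $m=\lfloor d\rfloor$ and $K=\lfloor\bar\eps n/d\rfloor\geq1$. Again \eqref{eq:Km} holds, and \eqref{eq:cost} gives $\eps\lesssim\bar\eps$. In both cases $\eps\to0$ and $\eta^2m^2K/n^2\gtrsim\Lambda/n$, so \eqref{eq:lb} proves the theorem.
\end{proof}

\begin{remark}
The formulas above define $g_i^\xi$ on all of $\R$. Replace $g_i^\xi(x)$ by $\int_0^1g_i^\xi(x-y/\sqrt d)\varphi(y)\,dy$, where $\varphi$ is a smooth probability density supported in $(0,1)$. The new responses are infinitely differentiable, with slope $O(\eta\sqrt d)=O(\kappa)$. They are averages of shifts by at most $d^{-1/2}$, so Condition \ref{c:out} and the limit are unchanged. The proof goes through with $3/\sqrt d$ in place of $2/\sqrt d$ in the definition of $\mathcal H$.
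\end{remark}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Sufficiency is Theorem \ref{thm:upper}(b). For necessity, use the outcomes of Lemma \ref{lem:stair} with $B=\emptyset$. They are binary if $\kappa=\sqrt d$. On the graphs $G^\emptyset$ we have $\Gamma\to0$, so the limits in Theorem \ref{thm:upper}(b) hold. We will construct other graphs, satisfying Condition \ref{c:deg} and
\begin{equation}\label{eq:target}
\eps\lesssim d^{-1/2}+1/(\kappa\mu),\qquad\lambda\lesssim\kappa^{-1/2},
\end{equation}
on which neither limit holds along any subsequence. This suffices. Indeed, if $\kappa\min\{\bar\lambda^2,\mu\bar\eps\}$ does not tend to zero, it is bounded below on an infinite set of $n$ with infinite complement. Use the new graphs on this set and $G^\emptyset$ elsewhere. The resulting populations converge, satisfy $\eps\lesssim\bar\eps$ and $\lambda\lesssim\bar\lambda$, and give no limit law for either estimator.

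\emph{The graphs.} Let $h\geq2$ be a large constant. Let $A$ consist of the first $Km$ units with $i/n>\pi$, divided into groups $A_k$ of size $m$. Join each $A_k$ completely to a set $T_k$ of size $m'$, where the sets $T_k$ are disjoint from each other and from $A$. The parameters and the starting graph are as follows.
\begin{itemize}
\item In the sparse case, $\mu\to\infty$. Start from $G^\emptyset$, with $m=\lfloor d\mu/\kappa\rfloor$, $K=\lfloor n/(d\mu)\rfloor$ and $m'=\lceil hd/\mu\rceil$. Then $K\geq1$, $m\leq d$, $Km\leq n/\kappa$, $m'=o(d)$ and $Km'=o(n)$. Each $i\in A$ has $d_i\leq2C_0d$ and $0<\theta_i-\pi\leq1/\sqrt d$.
\item In the dense case, $\mu=1$. Start from $G^A$, with $m=\lfloor hn/\kappa\rfloor$, $K=1$ and $m'=\lfloor n/h^2\rfloor$. Each $i\in A$ has $d_i=m'$ and $0<\theta_i-\pi\leq h/\sqrt n$.
\end{itemize}
In both cases, Lemma \ref{lem:graph} gives Condition \ref{c:deg} and \eqref{eq:target}, with constants that depend on $h$. In particular $\Gamma=O(1)$, so $X_n=\sqrt n(\hat\tau_n^{\HT}-\overline\tau_n)$ is bounded in $L^2$ by Theorem \ref{thm:upper}(a).

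\emph{A large covariance.} Below, the constants $c_1,c_2,C_1,C_2>0$ do not depend on $h$. Note that $\psi_{i1}=\sqrt{d_i}(R_i-\pi)/\sigma$. Every $g_i$ is nondecreasing, so $a_{i1}=\E[g_i(R_i)\psi_{i1}]\geq0$. For $i\in A$, the function $g_i(x)-\eta1\{x\geq\theta_i\}$ is also nondecreasing, and $0<\sqrt{d_i}(\theta_i-\pi)/\sigma\leq C_1$. Since $\psi_{i1}$ is asymptotically standard normal,
$$a_{i1}\geq\eta\,\E\big[\psi_{i1}1\{\psi_{i1}\geq C_1\}\big]\geq c_1\eta\qquad(i\in A).$$
For $i\neq j$, the variable $\chi_i$ is independent of $(R_i,\chi_j)$. Hence \eqref{eq:decomp} gives
$$\sqrt n\,\E[X_n\chi_j]=\sigma\E[r_j(R_j)]+\sum_{i\in\Nb_j}a_{i1}/\sqrt{d_i}.$$
Let $Z_n=(Km')^{-1/2}\sum_k\sum_{j\in T_k}\chi_j$. Substituting either choice of parameters, we find
$$\E[X_nZ_n]\geq\sqrt{\frac{Km'}n}\cdot\frac{c_1\eta m}{\max_{i\in A}\sqrt{d_i}}-C_2\geq c_2\sqrt h-C_2 .$$

\emph{Conclusion.} We have $\E Z_n^2=1$ and $\E Z_n^4=O(1)$. Thus $X_nZ_n$ is bounded in $L^{4/3}$, and so it is uniformly integrable. Suppose that $X_n\limd N(0,V^{\HT})$ along a subsequence. Along a further subsequence, $(X_n,Z_n)$ converges in distribution to some $(X,Z)$ with $\E Z^2\leq1$. Then
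$$c_2\sqrt h-C_2\leq\E[XZ]\leq\sqrt{V^{\HT}}.$$
Since $V^{\HT}$ does not depend on $h$, this is false for large $h$. For the H\'ajek estimator, use Lemma \ref{lem:haj} and apply the same argument to $X_n-\overline\cR\sqrt n\bar Z$. Its covariance with $Z_n$ differs from that of $X_n$ by at most $|\overline\cR|$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:atom}}

\begin{proof}
Let $f_i(1,x)=1\{x\geq i/n\}$ and $f_i(0,x)=1-f_i(1,x)$. Counting jumps as in Lemma \ref{lem:stair} gives Condition \ref{c:out} with $\kappa=\sqrt n$, and Definition \ref{def:conv}(b)--(c) with $\nu=2\delta_{1/2}$. Here $r_i\equiv2$, so \eqref{eq:decomp} and Lemma \ref{lem:haj} give $\sqrt n(\hat\tau_n^{\Haj}-\overline\tau_n)=\Sigma/\sqrt n+o_p(1)$ on any graphs satisfying Condition \ref{c:deg}.

Let $S_+$ and $S_-$ contain the units for which $\sqrt n(i/n-1/2)$ lies in $(0,h_n]$ and in $(-h_n,0]$, respectively. Put $S=S_+\cup S_-$, and split the remaining units as evenly as possible into $T_+$ and $T_-$. Starting from $G^S$, join $S_\pm$ completely to $T_\pm$. Lemma \ref{lem:graph} gives Condition \ref{c:deg} and $\eps=O(h_n/\sqrt n)$.

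Let $R_\pm$ be the common exposure of $S_\pm$, and let $X_\pm=\pm\sqrt n(R_\pm-1/2)$. These two variables are independent and bounded in $L^2$, and each converges in distribution to $N(0,1/2)$. Counting the thresholds crossed gives
$$\frac1{\sqrt n}\sum_{i\in S_\pm}\big(g_i(R_i)-g_i(1/2)\big)=\pm2\min\{\max\{X_\pm,0\},h_n\}+O(n^{-1/2}).$$
For the other units, Hoeffding's inequality gives a constant $c>0$ such that
$$\frac1{\sqrt n}\sum_{i\notin S}\E\big|g_i(R_i)-g_i(1/2)\big|\lesssim\frac1{\sqrt n}\sum_{i\notin S}\exp\big(-cn(i/n-1/2)^2\big)\to0 .$$
By uniform integrability, the expected contributions of $S_+$ and $S_-$ cancel in the limit. Hence $\Sigma/\sqrt n=2\max\{X_+,0\}-2\max\{X_-,0\}+o_p(1)$, which has the stated limit.
\end{proof}

\end{document}
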